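# THE EXCHANGE RATE BETWEEN PROMPTS AND TRACES IN AUDITING PROXY-SCORE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effect of optimizing a language model is often forecast from an archive of $N$ baseline traces for each of $M$ prompts. How far can additional prompts replace additional traces? We determine the best possible exchange rate over all optimizers, bounded targets, and finite trace spaces. The *effective depth* of an archive is the largest single-prompt sample requirement of any audit that the archive can perform on every prompt population. For $\log^{18}N\le M\le N$, effective depth is $\Theta(NM^{1/3})$. This is polynomially larger than the $N\log M$ known for pass@$k$. For $M=N^a$, it is $N^{1+g(a)}$ up to logarithmic factors, where
$$g(a)=\max_{j=3,4,\dots}\frac{\min\{a,\,j-2\}}{j}$$
is a staircase with infinitely many plateaus. The upper bound rests on a new dimension-free Hilbert–Schmidt inequality for Hessians of bounded Poisson transforms. The polynomial gain does not extend to rare behavior. No optimizer can be audited uniformly beyond rarity $\log N+\log\min\{N,\log M\}+O(1)$. Signed rank weights reach this limit for exponential tilts and best-of-$k$ under arbitrary proxy scores.

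## 1 INTRODUCTION

Proxy optimization is commonly studied without training a model. One draws $N$ traces for each of $M$ prompts, scores and labels them, and reweights within each prompt (Gao et al., 2023; Anonymous, 2027). Anonymous (2027) show that, for one prompt with a known exponential-power score law, the log archive size needed to audit an exact tilt equals its KL divergence at leading order. Their experiments use $203$ prompts with $1024$ traces each and treat KL above $\log N$ as out of reach. Their calibration does not cover general prompt mixtures or other optimizers.

With many prompts, archive size has two components, *breadth* $M$ and *depth* $N$. The optimized policy at a prompt depends nonlinearly on that prompt's baseline law, which the archive samples only $N$ times. The auditor, however, needs only an average over prompts. Our question is: *when an audit requires more depth than the archive has, how much breadth makes up the difference?*

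Two answers suggest themselves. If traces could be pooled freely, the archive would be worth $MN$ traces. For pass@$k$ and binomial mixtures, it is worth only $N\min\{N,\log M\}$. Neither is the general law. Breadth can multiply depth by $M^{1/3}$ until $M$ reaches $N$. The gain then stalls until $M=N^{4/3}$, resumes as $M^{1/4}$, stalls again, and so on.

**Contributions.**

1. **A breadth–depth law (§4.1).** We prove an upper bound on effective depth that covers every audit, and a lower bound with the same exponent for every polynomial relation between $M$ and $N$. The bounds match up to constants in the interior of each sloped part of the staircase.
2. **A Hessian inequality (§4.2).** If a statistic of a Poisson sample has mean in $[-1,1]$ under every intensity, its first two variance components are only polylogarithmic in its range and the sample size. The bound does not depend on the number of possible traces.
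3. **An overlap law (§5).** We find the rarity limit of a many-prompt archive. The limit holds for every optimizer and is attained for the usual regularized optimizers, with no assumption on score tails.

## 2 Related Work

**Archives and importance sampling.** Chatterjee & Diaconis (2018) relate the sample size of importance sampling to KL. Anonymous (2027) give the auditing formulation and the half-mass rarity used here. Sarkar & Baichoo (2026) study the cost of certifying best-of-$k$ curves by drawing further answers. Our depth is fixed, and the prompt laws and their normalizing constants are unknown.

**Extrapolation from small groups.** Signed weights give logarithmic gains in species prediction (Good & Toulmin, 1956; Orlitsky et al., 2016). Related gains hold for populations of binomial parameters (Tian et al., 2017; Vinayak et al., 2019). Singh & Singh (2026) study what fixed-depth evaluations identify about pass@$k$. The closest result is *Statistical Limits and Adaptive Estimation of pass@N* (2026), which establishes the two limits $k\ll N^2$ and $k\ll N\log M$. These binomial models have one unknown number per prompt. Theorem 3 extends their threshold to imperfect proxies and regularized optimizers. Theorem 1 shows that a different law governs general audits.

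**Bounded polynomials.** Our reduction of an arbitrary auditor to an average over prompts is a form of the duality of Polyanskiy & Wu (2019), which builds on Donoho & Liu (1991). The small-range method of Zhandry (2012), applied to symmetric functions by Chailloux (2018), evaluates a bounded degree-$N$ polynomial of a distribution from $O(N^3)$ samples. Together with direct simulation, these tools bound effective depth by $O(\min\{MN,N^3\})$. We know of no better general bound. At $M=N$ it gives $N^2$, whereas the answer is $N^{4/3}$. We borrow Zhandry's idea of sparsifying a distribution and extrapolating in the sparsity parameter. Our mixture calculations use the standard second-moment method (Ingster & Suslina, 2003).

## 3 Archive Auditing: A Many-Prompt View

**Optimizer and target.** An episode is a pair $(Z,Y)$. The trace $Z$ lies in a finite set of any size and includes its proxy score $S$. The gold label is $Y\in\{0,1\}$. Each prompt has a baseline episode law $\mu$. An *optimizer* is a known rule that maps the law of $Z$ to a likelihood ratio $W_\mu(Z)\ge0$ with mean one. The optimized law is $q_\mu=W_\mu\,\mu$, and its value is
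$$\Phi(\mu)=\mathbb E_\mu[W_\mu Y].$$
More generally, an *audit* is any function $\Phi$ from the laws on a finite set to $[0,1]$. The accuracy of a voting, reranking, or aggregation procedure is an audit in this sense.

**Archives.** A prompt population is a finitely supported distribution $\Pi$ over baseline laws. The archive draws $\mu_1,\dots,\mu_M$ independently from $\Pi$ and records $N$ independent episodes from each. The auditor sees only these groups of episodes. Its minimax error is
$$\mathcal E_{M,N}(\Phi)=\inf_T\sup_\Pi\big(\mathbb E\,(T-\mathbb E_\Pi\Phi)^2\big)^{1/2}.$$
The baseline mean can be estimated with error $1/(2\sqrt M)$, so estimating the optimized value and estimating the change differ by at most that amount. Estimators may be randomized. Logarithms are to base $e$.

**Effective depth.** Let $n^*(\Phi,\epsilon)$ be the least number of draws from a single unknown $\mu$ that estimates $\Phi(\mu)$ with root-mean-square error at most $\epsilon$, uniformly in $\mu$. Define
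$$N_{\rm eff}(M,N;\epsilon)=\sup\{\,n^*(\Phi,8\epsilon):\ \mathcal E_{M,N}(\Phi)\le\epsilon\,\},$$
where the supremum covers all finite episode spaces and all audits. The factor $8$ allows a constant loss of accuracy in passing between the two experiments. A population may consist of one law, so $N_{\rm eff}\le MN$.

## 4 The Breadth–Depth Barrier

### 4.1 Effective Depth

How much can an auditor gain by combining prompts? Part (a) limits the gain for every audit. Part (b) shows that the limit is reached.

**Theorem 1** (Breadth–depth law)**.**

*(a) (Every audit) For $0<\epsilon\le1/6$ and all integers $M,N,J\ge2$,*
$$N_{\rm eff}(M,N;\epsilon)\le C_\epsilon\,N\Big(N^{1-2/J}\log^6(MN)+M^{1/(J+1)}\Big).\tag{1}$$

*(b) (Attainment) For each integer $j\ge3$ there is $\epsilon_j>0$ such that, for $0<\epsilon<\epsilon_j$ and all sufficiently large $M$ and $N$,*
$$N_{\rm eff}(M,N;\epsilon)\ge c_{j,\epsilon}\,N\min\{M,N^{j-2}\}^{1/j}.\tag{2}$$
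*The witness is an exponential tilt of a binary proxy, with a strength that depends on the baseline law and with $W_\mu\le2$.*

For $N^{J-2}\le M\le N^{J-1}$, apply (2) with $j=J+1$ and, if $J\ge3$, with $j=J$. This matches both terms of (1), apart from the logarithm.

**Corollary 1** (Cube-root law and staircase)**.** *For sufficiently small fixed $\epsilon$ and $N\to\infty$,*
$$N_{\rm eff}=\Theta(NM^{1/3})\qquad\text{when }\ \log^{18}N\le M\le N.$$
*For every $a>0$, every fixed $\epsilon$ small enough in terms of $a$, and $M=\lceil N^a\rceil\to\infty$,*
$$cN^{1+g(a)}\le N_{\rm eff}\le CN^{1+g(a)}\log^6N,\qquad g(a)=\max_{j\ge3}\frac{\min\{a,j-2\}}j .$$

| Number of prompts $M$ | Effective depth, up to logarithms |
|---|---|
| up to $N$ | $NM^{1/3}$ |
| $N$ to $N^{4/3}$ | $N^{4/3}$ |
| $N^{4/3}$ to $N^2$ | $NM^{1/4}$ |
| $N^2$ to $N^{5/2}$ | $N^{3/2}$ |
| $N^{5/2}$ to $N^3$ | $NM^{1/5}$ |

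Table 1: The first five phases. The exponent $1+g(a)$ tends to $2$ and never reaches it.

Part (a) is also a lower bound for each individual audit. Suppose $n=n^*(\Phi,8\epsilon)$ exceeds $2C_\epsilon N\log^6(MN)$. Taking $J=2$ shows that an archive with error $\epsilon$ needs
$$M\ge c_\epsilon\,(n/N)^3\tag{3}$$
prompts, whatever the optimizer and estimator.

### 4.2 Curvature of Bounded Means

Why does the first exponent equal $1/3$? Let $\eta$ be a vector of independent Poisson counts with intensities $\nu=(\nu_x)\ge0$ on a finite set, and write $|\nu|=\sum_x\nu_x$. The *Poisson transform* of a bounded real statistic $F$ is $P(\nu)=\mathbb E F(\eta)$. For $\Lambda\ge1$, let $\mathcal P_\Lambda$ consist of the transforms for which
$$|F|\le e^\Lambda\qquad\text{and}\qquad |P(\nu)|\le1\ \text{ for all }\nu\ge0.$$
Such statistics can be large, but their means stay bounded through cancellation. Put
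$$\|D^jP\|_\nu^2=\sum_{x_1,\dots,x_j}\nu_{x_1}\cdots\nu_{x_j}\big(\partial_{x_1}\cdots\partial_{x_j}P(\nu)\big)^2 .$$

**Theorem 2** (Hessian inequality)**.** *There is an absolute constant $C$ such that, on every finite set, every $P\in\mathcal P_\Lambda$ and every $\nu\ge0$ with $|\nu|\le e^\Lambda$ satisfy*
$$\|D^2P\|_\nu\le C\Lambda^6 .$$

The variance of $F$ is $\sum_{j\ge1}v_j$, where $v_j=\|D^jP\|^2_\nu/j!$. Averaging over $M$ prompts divides every $v_j$ by $M$. Multiplying depth by $\rho$ divides $v_j$ by $\rho^j$. Theorem 2 and an easier first-order bound force a large variance into orders $j\ge3$, where $\rho=M^{1/3}$ suffices. They also give $v_j\lesssim N^{j-2}$ up to logarithms. A plateau begins when order $j$ reaches this capacity.

No similar inequality holds for third derivatives. It would replace $M^{1/3}$ by $M^{1/4}$ and contradict (2).

## 5 The Overlap Barrier

Can breadth expose behavior that is too rare to appear in one group? Write
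$$H_{M,N}=N\min\{N,\log M\},\qquad M\ge3.$$
An optimizer has *normalizer form* if $W_\mu(z)=\psi(z,\lambda_\mu)$ for a real number $\lambda_\mu$, where the known function $\psi\ge0$ is continuous and nonincreasing in $\lambda$. KL regularization gives $\psi=e^{tS-\lambda}$, and $\chi^2$ regularization gives $\psi=(tS-\lambda)_+$.

**Theorem 3** (Overlap law)**.** *The following hold with an absolute constant $C$.*

*(a) (Every optimizer) Suppose $q_{\mu_0}(A)\ge1/2$ and $\mu_0(A)=e^{-r}$ for some baseline law $\mu_0$ and some set $A$ of traces. If $\mathcal E_{M,N}(\Phi)\le1/100$, then*
$$r\le\log H_{M,N}+C.$$

*(b) (Attainment) For an optimizer of normalizer form and any $b\ge1$, there is an archive estimator whose root-mean-square error on each population $\Pi$ is at most*
$$\mathbb E_\Pi\, q_\mu(W_\mu>b)+C\sqrt{b/H_{M,N}}+M^{-1/4}.$$
*For best-of-$k$ under any proxy, with random tie-breaking, error $C\sqrt{k/H_{M,N}}+M^{-1/4}$ is attainable.*

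Consider a tilt with $t(\max S-\min S)=\log b$. Then $W_\mu\le b$ for every $\mu$, and a two-point baseline has $e^r=b+1$. For large $M$, the largest $b$ that can be audited to error $1/100$ is therefore $\Theta(H_{M,N})$. Nonnegative reweighting of a pool of size $N$ stops at $\log N$ nats. The information in the archive extends to $\log H_{M,N}$ nats, which is at most $2\log N$.

## 6 Discussion and Limitations

**Practical implications.** Breadth and depth should be reported separately. Once (3) applies, the total size $MN$ is at least of order $n(n/N)^2$, so making an archive shallower raises its minimum cost. For a fixed tilt, the relevant diagnostic is the optimized mass on likelihood ratios above the scale $H_{M,N}$. For a general optimizer, overlap does not determine cost: the witnesses in Theorem 1(b) have KL at most $\log2$.

**Limitations.** The auditor knows the optimization rule and has only sample access to the prompt laws. Exact normalized likelihood ratios, or a model linking different prompts, would change the problem. The extremal optimizer is a random construction, and we do not claim that common training algorithms attain its gain. A factor $\log^6N$ remains on the plateaus. We do not determine effective depth when $M$ is superpolynomial in $N$. Constants are not optimized, and we report no experiments.

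## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## A TECHNICAL APPENDIX OVERVIEW

Appendix B proves Theorem 2, Appendix C proves Theorem 1, and Appendix D proves Theorem 3. Constants $c,C$ may change from line to line. They are absolute unless a dependence is indicated.

### A.1 Proof Roadmap for the Hessian Inequality

To test the Hessian against a matrix, we perturb the intensity by Gaussian noise with that covariance. The mean stays bounded only if the perturbed intensity is essentially nonnegative, and this fails when the intensity has many tiny atoms. We therefore replace it by a sparse random intensity whose atom sizes match the squared row norms of the Hessian. A matrix factorization then supplies admissible Gaussian perturbations. Analytic continuation removes the sparsification.

### A.2 Common Setup and Elementary Tools

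Let $P$ be the Poisson transform of $F$, with $|F|\le e^\Lambda$. Its defining series extends $P$ to an entire function. We use four standard facts.

**(P1)** The derivative $\partial_xP$ is the transform of $F(\eta+\delta_x)-F(\eta)$. Derivatives of order $j$ at $\nu\ge0$ are thus at most $2^je^\Lambda$ in absolute value. Taylor expansion gives, for complex $\omega$,
$$|P(\nu+\omega)-P(\nu)|\le e^\Lambda\big(e^{2\|\omega\|_1}-1\big).$$

**(P2)** For complex $\theta$ indexed by the support of $\nu$, put $L_\theta(\eta)=\prod_x(1+\theta_x/\sqrt{\nu_x})^{\eta_x}e^{-\sqrt{\nu_x}\theta_x}$. The Poisson generating function gives
$$P(\nu+\sqrt\nu\,\theta)=\mathbb E_\nu[FL_\theta],\qquad \mathbb E_\nu[L_\theta\overline{L_{\theta'}}]=\exp\sum_x\theta_x\overline{\theta'_x},$$
where vectors are multiplied coordinatewise.

**(P3)** Parseval's identity for Charlier polynomials states that $\operatorname{Var}_\nu F=\sum_{j\ge1}\|D^jP\|_\nu^2/j!$ (Last & Penrose, 2017, Chapter 18).

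**(P4)** For a Poisson process $\omega=\sum_i\delta_{X_i}$ with intensity $\lambda$, the Mecke formula states that $\mathbb E\sum_if(X_i,\omega)=\sum_x\lambda_x\mathbb Ef(x,\omega+\delta_x)$. Its iterate handles sums over pairs of distinct indices (Last & Penrose, 2017, Chapter 4).

**Lemma A.1** (Endpoint derivative)**.** *Let $f$ be analytic near the closed unit disc. Suppose $|f|\le e^\Lambda$ on the disc and $|f|\le1$ on $[0,1]$, where $\Lambda\ge1$. Then $|f'(0)|\le4\Lambda^2$.*

*Proof.* On the upper half-disc, the harmonic function $\frac2\pi\arg\frac{1+w}{1-w}$ equals $0$ on the diameter and $1$ on the arc. It is at most $\frac4\pi\arctan|w|$. The maximum principle gives $\log|f(w^2)|\le4\Lambda|w|/\pi$. Hence $|f|\le e^{4/\pi}<4$ on the circle of radius $\Lambda^{-2}$. Apply Cauchy's estimate. □

## B Complete Proofs: The Hessian Inequality

**Lemma B.1** (First derivatives)**.** *For $P\in\mathcal P_\Lambda$ and $\nu\ge0$,*
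$$\max_x|\partial_xP(\nu)|\le36\Lambda^2,\qquad \|DP\|_\nu\le36\Lambda^2.$$
*Moreover, $\partial_xP/(36\Lambda^2)\in\mathcal P_\Lambda$.*

*Proof.* By (P1), $P(\nu+z\delta_x)$ is bounded by $e^{\Lambda+2}\le e^{3\Lambda}$ for $|z|\le1$. It is bounded by $1$ on $[0,1]$. Lemma A.1 gives the first claim, and the last follows from (P1).

Put $h_x=\partial_xP(\nu)$ and $K=\|DP\|_\nu$, and suppose $K>36\Lambda^2$. Then $|h_x|\le K$, so $f(z)=P(\nu(1+zh/K))$ is bounded by $1$ on $[0,1]$. By (P2) it is bounded by $e^{\Lambda+1/2}$ on the disc. Lemma A.1 gives $K=f'(0)\le36\Lambda^2$, a contradiction. □

**Lemma B.2** (Gaussian tests)**.** *Let $P\in\mathcal P_\Lambda$, and let $m$ be a positive intensity with $|m|\le e^\Lambda$. Let $\Sigma$ be positive semidefinite, with Frobenius norm $\|\Sigma\|_F\le1$ and $\Sigma_{ii}\le m_i$ for all $i$. Then*
$$\Big|\sum_{i,j}\Sigma_{ij}\sqrt{m_im_j}\,\partial_i\partial_jP(m)\Big|\le384\Lambda^3 .$$

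*Proof.* Let $\xi,\xi'$ be independent $N(0,\Sigma)$ vectors. By (P2), $|P(m+w\sqrt m\,\xi)|\le e^{\Lambda+|w|^2\|\xi\|^2/2}$. This is integrable for $|w|<1$, so the expectation of $P(m+w\sqrt m\,\xi)$ is analytic there. It is even in $w$. Write it as $f(w^2)$. The sum in the lemma equals $2f'(0)$.

For $|w|^2\le1/4$,
$$\mathbb E e^{2|w|^2\langle\xi,\xi'\rangle}=\det(I-4|w|^4\Sigma^2)^{-1/2}\le(3/4)^{-1/2}.$$
Thus, for any measurable set $E$, (P2) and two applications of Cauchy–Schwarz give
$$\begin{aligned}\big|\mathbb E[P(m+w\sqrt m\,\xi)\mathbf 1_{\xi\in E}]\big|&\le e^\Lambda\Big(\mathbb E\big[e^{|w|^2\langle\xi,\xi'\rangle}\mathbf 1_{\xi\in E}\mathbf 1_{\xi'\in E}\big]\Big)^{1/2}\\&\le2e^\Lambda\Pr(\xi\in E)^{1/2}.\end{aligned}\tag{4}$$
In particular, $|f(z)|\le2e^\Lambda$ for $|z|\le1/4$.

Now let $w$ be real with $w^2\le1/(8\Lambda)$. Coordinate $i$ of $m+w\sqrt m\,\xi$ is $m_i$ times a Gaussian with mean $1$ and variance at most $1/(8\Lambda)$. Its negative part has expectation at most $m_ie^{-4\Lambda}$. The expected total negative mass is therefore at most $e^{-3\Lambda}$.

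Let $E$ be the set where this mass exceeds $e^{-\Lambda}$. It has probability at most $e^{-2\Lambda}$, so it contributes at most $2$ by (4). Off $E$, comparison with the positive part by (P1) gives
$$|P(m+w\sqrt m\,\xi)|\le1+e^\Lambda(e^{2e^{-\Lambda}}-1)\le4.$$
Hence $|f|\le6$ on $[0,1/(8\Lambda)]$. Lemma A.1 applied to $f(z/(8\Lambda))/6$ gives $|f'(0)|\le192\Lambda^3$. □

**Proof of Theorem 2.**

**Step 1: normalization.** Put $H_{xy}=\partial_x\partial_yP(\nu)$ and $K=\|D^2P\|_\nu$. We may assume $K\ge(36\Lambda^2)^2$. Lemma B.1 applied to $\partial_xP/(36\Lambda^2)$ gives $|H_{xy}|\le K$ and $\sum_y\nu_yH_{xy}^2\le K^2$. Define
$$s_x=e^{-\Lambda}+K^{-2}\sum_y\nu_yH_{xy}^2,\qquad G_{xy}=\frac{H_{xy}}K\,\mathbf 1\{s_x\le s_y\}.$$
Then $e^{-\Lambda}\le s_x\le2$, $\sum_x\nu_xs_x\le2$, and $|G_{xy}|\le1$. Since $H$ is symmetric,
$$\sum_{x,y}\nu_x\nu_yG_{xy}H_{xy}\ge K/2.\tag{5}$$

**Step 2: sparsification and continuation.** For $0<z\le1$, let $(X_i)$ be a Poisson process with intensity $\nu_x/(zs_x)$. Set $m_i=zs_{X_i}$ and $\nu'=\sum_im_i\delta_{X_i}$, so that $\mathbb E\nu'=\nu$. Define
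$$V=\sum_{i\ne j}m_im_jG_{X_iX_j}\,\partial_{X_i}\partial_{X_j}P(\nu'),\qquad \phi(z)=\mathbb EV.$$
By (P4),
$$\phi(z)=\sum_{x,y}\nu_x\nu_yG_{xy}\,\mathbb E\,\partial_x\partial_yP(\nu'+zs_x\delta_x+zs_y\delta_y).$$
By (P1), the last expectation pairs a second difference of $F$, bounded by $4e^\Lambda$, with the coefficients of the generating function
$$\exp\Big(\sum_u\nu_u\frac{e^{zs_u(t_u-1)}-1}{zs_u}+zs_x(t_x-1)+zs_y(t_y-1)\Big).\tag{6}$$

Regard (6) as an element of the Banach algebra of power series in $(t_u)$ with the $\ell^1$ coefficient norm. It is an entire function of $z$. At $z=0$ it equals $\exp\sum_u\nu_u(t_u-1)$, which has norm $1$. Since $\|t_u-1\|=2$, for complex $|z|\le1$ its exponent differs from the exponent at $z=0$ in norm by at most
$$\sum_u\nu_u\frac{e^{2s_u}-1-2s_u}{s_u}+8\le C\sum_u\nu_us_u+8\le C.$$
Thus $\phi$ extends to an entire function. Using $|\nu|\le e^\Lambda$ and (5),
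$$|\phi(z)|\le Ce^{3\Lambda}\quad(|z|\le1),\qquad\phi(0)\ge K/2.\tag{7}$$

**Step 3: factorization.** Fix $z\in(0,1]$ and a nonempty realization of $(X_i)$. Let $A_{ij}=\sqrt{m_im_j}\,G_{X_iX_j}$ for $i\ne j$, and $A_{ii}=0$. Put
$$T_i=\sum_{j\ne i}G_{X_iX_j}^2,\qquad T'_j=\sum_{i\ne j}\frac{m_i}{m_j}G_{X_iX_j}^2.$$
Write $|A|=(A^\top A)^{1/2}$ and $\Delta=\operatorname{diag}(m)$, and set
$$B=|A|+\Delta,\qquad B'=AB^{-1}A^\top.$$
Since $B\succeq\Delta$ and $|A|_{jj}\le(A^\top A)_{jj}^{1/2}$,
$$B'_{ii}\le\sum_j\frac{A_{ij}^2}{m_j}=m_iT_i,\qquad B_{jj}\le m_j\Big(1+\sqrt{T'_j}\Big).$$
Since $B\succeq|A|$, we also have $|A|B^{-1}|A|\preceq|A|$. The polar decomposition of $A$ then gives $\|B'\|_F\le\|A\|_F$. Clearly $\|B\|_F\le\|A\|_F+\|\Delta\|_F$.

Consider the positive semidefinite matrices
$$\Sigma_\pm=(AB^{-1/2}\pm B^{1/2})(AB^{-1/2}\pm B^{1/2})^\top=B'+B\pm(A+A^\top).$$
Their sum is $2(B+B')$, so each is at most $2(B+B')$. Both $\Sigma_\pm/\kappa$ therefore satisfy the matrix conditions of Lemma B.2, where
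$$\kappa=2\Big(2+2\|A\|_F+\|\Delta\|_F+\max_iT_i+\max_jT'_j\Big).$$

Put $\Lambda'=\max\{\Lambda,\log|\nu'|\}$. Sums of independent Poisson variables are Poisson, so the map $(a_i)\mapsto P(\sum_ia_i\delta_{X_i})$ belongs to $\mathcal P_{\Lambda'}$. Apply Lemma B.2 to this map with $\Sigma_+/\kappa$ and $\Sigma_-/\kappa$, and subtract. Since $\Sigma_+-\Sigma_-=2(A+A^\top)$, we obtain
$$|V|\le C\kappa(\Lambda')^3.\tag{8}$$
For an empty realization, $V=0$.

**Step 4: averaging.** By (P4),
$$\mathbb E\|A\|_F^2=\sum_{x,y}\nu_x\nu_yG_{xy}^2\le1,\qquad\mathbb E\|\Delta\|_F^2=z\sum_x\nu_xs_x\le2.$$
Because $G_{xy}=0$ unless $s_x\le s_y$, every summand of $T_i$ and $T'_j$ lies in $[0,1]$. For an added point at $x$ or $y$, respectively, the means of these Poisson sums are
$$\sum_y\frac{\nu_yG_{xy}^2}{zs_y}\le\frac{\sum_y\nu_yG_{xy}^2}{zs_x}\le\frac1z,\qquad \sum_x\frac{\nu_x}{zs_x}\frac{s_x}{s_y}G_{xy}^2\le\frac1z.$$
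The exponential moment of each sum is thus at most $e^{(e-1)/z}$. The expected number of points is at most $e^{2\Lambda}/z$. By (P4) and Markov's inequality,
$$\Pr\big(\max_iT_i>t\big)\le e^{2\Lambda+3/z-t},$$
and the same holds for $T'$. Hence $\mathbb E\kappa^2\le C\Lambda^2/z^2$.

Also $\mathbb E|\nu'|\le e^\Lambda$ gives $\Pr(\Lambda'>\Lambda+t)\le e^{-t}$, so $\mathbb E(\Lambda')^6\le C\Lambda^6$. Cauchy–Schwarz in (8) now yields
$$|z\phi(z)|\le C\Lambda^4\qquad(0\le z\le1).$$
Apply Lemma A.1 to $z\phi(z)/(C\Lambda^4)$, using (7) on the disc. This gives $K/2\le\phi(0)\le C\Lambda^6$. □

## C Complete Proofs: The Breadth–Depth Law

### C.1 Reduction to One Group

**Lemma C.1** (Linearization)**.** *If $\mathcal E_{M,N}(\Phi)\le\epsilon$ with $0<\epsilon\le1/6$, then some statistic $f$ of $N$ episodes satisfies, for every $\mu$,*
$$|\mathbb E_{\mu^N}f-\Phi(\mu)|\le6\epsilon,\qquad\mathbb E_{\mu^N}f^2\le5M,\qquad|f|\le5M.$$

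*Proof.* By Jensen's inequality and compactness, a deterministic $[0,1]$-valued estimator $T$ attains the minimax error. Let $\mathcal K$ be the closed convex hull of the pairs $(\mu^N,\Phi(\mu))$. It is compact, and $\mathbb E_{Q^M}(T-R)^2\le\epsilon^2$ for all $(Q,R)\in\mathcal K$.

Take $(Q_i,R_i)\in\mathcal K$ for $i=0,1,2$. Put $\chi=\sum(Q_1-Q_0)^2/Q_2$, and suppose it is finite. Divide the segment from $(Q_0+Q_2)/2$ to $(Q_1+Q_2)/2$ into $\ell=\lfloor\sqrt{M\chi}\rfloor+1$ equal steps. Consecutive laws have $\chi^2$ divergence at most $\chi/(2\ell^2)\le1/(2M)$. Their $M$-fold products have divergence at most $e^{1/2}-1<1$. By Cauchy–Schwarz, each step changes $\mathbb ET$ by at most $\epsilon$. Including the bias at both endpoints gives
$$|R_1-R_0|\le2\epsilon\big(3+\sqrt{M\chi}\big).$$

For a statistic $h$ of one group, define
$$\mathcal L=(\mathbb E_{Q_0}h-R_0)-(\mathbb E_{Q_1}h-R_1)+\frac{\mathbb E_{Q_2}h^2}{M\epsilon}.$$
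Its infimum over $h$ is $R_1-R_0-\epsilon M\chi/4\le10\epsilon$, or $-\infty$ if $\chi=\infty$. The function $\mathcal L$ is convex in $h$ and affine on $\mathcal K^3$. Sion's minimax theorem supplies one $h$ with $\mathcal L\le11\epsilon$ throughout $\mathcal K^3$. Hence $\mathbb E_{\mu^N}h^2\le11M\epsilon^2$ for all $\mu$, and some constant $c_0$ satisfies $|c_0+\mathbb E_{\mu^N}h-\Phi(\mu)|\le5.5\epsilon$ for all $\mu$.

Let $f$ be $c_0$ plus the truncation of $h$ to $[-11M\epsilon,11M\epsilon]$. The inequality $(|h|-a)_+\le h^2/(4a)$ shows that truncation changes the mean by at most $\epsilon/4$. This proves the bias bound. The other two bounds follow from $|\mathbb Ef|\le2$, $\operatorname{Var}f\le M$, and $|c_0|\le2+\epsilon\sqrt{11M}$. □

### C.2 Proof of Theorem 1(a)

Take $f$ from Lemma C.1. For a sample $\eta$ with at least $N$ points, let $F(\eta)$ be half the average of $f$ over ordered $N$-tuples drawn from $\eta$ without replacement. Otherwise put $F(\eta)=0$. Its transform is
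$$P(\nu)=\tfrac12\Pr\big(\operatorname{Poi}(|\nu|)\ge N\big)\,\mathbb E_{(\nu/|\nu|)^N}f,\qquad P(0)=0.$$
Set $N_1=8N/\epsilon$ and $\Lambda=\log(5MN_1)$. Then $P\in\mathcal P_\Lambda$.

Fix $\mu$ and put $\nu=N_1\mu$. Chebyshev's inequality gives $\Pr(\operatorname{Poi}(N_1)<N)\le\epsilon/2$, so $|2P(\nu)-\Phi(\mu)|\le7\epsilon$. Let $v_j=\|D^jP\|_\nu^2/j!$. By (P3) and Jensen's inequality, $\sum_{j\ge1}v_j\le2M$.

Lemma B.1 gives $v_1\le C\Lambda^4$. For $j\ge2$, it also shows that each derivative of order $j-2$, divided by $(36\Lambda^2)^{j-2}$, lies in $\mathcal P_\Lambda$. Apply Theorem 2 to these derivatives and sum against $\nu^{\otimes(j-2)}$:
$$v_j\le N_1^{j-2}(36\Lambda^2)^{2j-4}(C\Lambda^6)^2.$$
Since $4j+4\le6j$ for $j\ge2$, we conclude that
$$v_j\le\big(CN_1^{1-2/J}\Lambda^6\big)^j\qquad(1\le j\le J).\tag{9}$$

Now draw a Poisson sample of intensity $\rho\nu$ from the single law $\mu$, where $\rho\ge1$. Retain each point with probability $1/\rho$. Let $F_\rho$ be the conditional expectation of $F$ on the retained points, given the full sample. Its transform is $\nu'\mapsto P(\nu'/\rho)$. Thus $\mathbb EF_\rho=P(\nu)$, and (P3) gives
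$$\operatorname{Var}F_\rho=\sum_{j\ge1}\rho^{-j}v_j\le\sum_{j\le J}\rho^{-j}v_j+2M\rho^{-J-1}.$$
By (9), this is at most $\epsilon^2/4$ for
$$\rho=C\epsilon^{-2}\big(N_1^{1-2/J}\Lambda^6+M^{1/(J+1)}\big).$$
Hence $2F_\rho$, clipped to $[0,1]$, estimates $\Phi(\mu)$ with mean squared error at most $50\epsilon^2$.

With $\lceil2\rho N_1\rceil$ ordinary draws, we can simulate the Poisson sample except with probability at most $1/(\rho N_1)\le\epsilon^2$. Output $0$ on failure. The resulting mean squared error is at most $51\epsilon^2<(8\epsilon)^2$, which proves (1). □

### C.3 Proof of Theorem 1(b)

Constants in this subsection depend on $j$. Let $k\le N/(2j)$ be a large integer, and put $d=k^2$.

**Step 1: a random tensor.** Let $G$ be a $j$-linear form on $(\mathbb R^d)^j$ with independent standard Gaussian entries. For $I\subseteq[j]$ and vectors $v=(v_l)_{l\notin I}$, let $G_I(v)\in\mathbb R^{d^{|I|}}$ be the array obtained by contracting the slots outside $I$. Call $G$ *regular* if
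$$\|G_I(v)\|_4\le C_0\big(k^{|I|/2}+k\big)\quad\text{for all $I$ and all unit vectors $v_l$.}\tag{10}$$

For a suitable $C_0$, this has probability $1-o(1)$ as $k\to\infty$. Indeed, for fixed unit vectors the array is standard Gaussian. Its $\ell^4$ norm is $1$-Lipschitz and has mean at most $(3d^{|I|})^{1/4}$. Apply Gaussian concentration and a union bound over $1/(2j)$-nets of the unit spheres, which contain at most $(1+4j)^{jd}$ tuples. By multilinearity, the supremum is at most twice the maximum over the nets.

**Step 2: a statistic with bounded mean.** Fix a regular $G$. The symbols are the triples $(l,x,s)\in[j]\times[d]\times\{\pm1\}$ and one blank. For symbol counts $\eta$, put $\beta_l(x)=\eta_{(l,x,+)}-\eta_{(l,x,-)}$. Let $E$ be the event that no nonblank symbol occurs more than once. Define
$$F(\eta)=\frac{G(\beta_1,\dots,\beta_j)}{2C_0k}\,\mathbf 1_E,$$
and let $P$ be its transform.

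Fix any intensity $\nu$, and put $u=\nu/(1+\nu)$ coordinatewise. Let $a_l$ be the Euclidean norm of $u$ over symbols with first coordinate $l$. The inequality $(1+\nu)e^{-\nu}\le e^{-u^2/2}$ gives
$$\Pr(E)\le\exp\Big(-\tfrac12\sum_la_l^2\Big).$$
Given $E$, the nonblank counts are independent Bernoulli variables with means $u$. The conditional mean vector $\bar\beta_l$ and variance vector $w_l$ of $\beta_l$ therefore satisfy $\|\bar\beta_l\|_2\le a_l$ and $\|w_l\|_2\le\sqrt2a_l$. Taking $I=\varnothing$ in (10),
$$|P(\nu)|\le\prod_la_le^{-a_l^2/2}<1.\tag{11}$$

Split each $\beta_l$ into its mean and its centered part. The resulting terms are orthogonal, so Cauchy–Schwarz and (10) give
$$\begin{aligned}\mathbb E[G(\beta_1,\dots,\beta_j)^2\mid E]&=\sum_I\sum_{x_I}G_I(\bar\beta)_{x_I}^2\prod_{l\in I}w_l(x_l)\\&\le\sum_I\|G_I(\bar\beta)\|_4^2\prod_{l\in I}\|w_l\|_2\le Ck^j\prod_l(a_l+a_l^2).\end{aligned}$$
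Multiplying by $\Pr(E)/(2C_0k)^2$ proves, for every $\nu$,
$$\mathbb E_\nu F^2\le Ck^{j-2}.\tag{12}$$

**Step 3: the optimizer and its archive audit.** A trace consists of a symbol and a proxy bit $S$. Write $P_\mu$ for $P$ evaluated at $N/2$ times the symbol marginal of $\mu$. Define
$$W_\mu=1+\frac{1+P_\mu}2\,(S-\mathbb E_\mu S).$$
By (11), $0<W_\mu<2$. A positive function of one bit with mean one is an exponential tilt of that bit. The value of this optimizer is
$$\Phi(\mu)=\mathbb E_\mu Y+\frac{1+P_\mu}2\operatorname{Cov}_\mu(S,Y).$$

In each group draw an independent $N'\sim\operatorname{Poi}(N/2)$. If $N'\le N-2$, let $\tilde F$ be $F$ evaluated on traces $3,\dots,N'+2$. Otherwise set $\tilde F=0$. Average the statistic
$$Y_1+\frac{1+\tilde F}2\,Y_1(S_1-S_2)$$
over the groups. By (12), its second moment is at most $Ck^{j-2}$. By Cauchy–Schwarz and the Poisson tail bound, its bias is at most $CN^{j/2}e^{-cN}$. Thus
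$$\mathcal E_{M,N}(\Phi)\le C\sqrt{k^{j-2}/M}+CN^{j/2}e^{-cN}.\tag{13}$$

**Step 4: two separated families.** For sign vectors $\sigma_1,\dots,\sigma_j\in\{\pm1\}^d$, let $\mu_\sigma$ give mass $2/(Nk)$ to each symbol $(l,x,\sigma_l(x))$. These masses sum to $2jk/N\le1$, and the blank receives the rest. Let $S=Y$ be an independent fair bit. Then
$$\Phi(\mu_\sigma)=\frac58+\frac{\Pr(E)\,G(\sigma_1,\dots,\sigma_j)}{16C_0k(k+1)^j},\qquad\Pr(E)=\big((1+1/k)e^{-1/k}\big)^{jd}\ge e^{-j/2}.$$

Draw $G$ from its unconditioned Gaussian law. Independently draw uniform $\sigma_1,\dots,\sigma_{j-1}$ and a uniform sign $\theta$. The variables
$$\zeta_\sigma(x)=k^{-(j-1)}G(\sigma_1,\dots,\sigma_{j-1},e_x),\qquad x\in[d],$$
are independent standard Gaussians. Put $\sigma_j(x)=\theta\operatorname{sign}\zeta_\sigma(x)$. With probability $1-o(1)$,
$$\theta\, G(\sigma_1,\dots,\sigma_j)=k^{j-1}\sum_x|\zeta_\sigma(x)|\ge k^{j+1}/2.$$
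So there is $\gamma=\gamma(j)>0$ such that, with probability $1-o(1)$,
$$\theta\big(\Phi(\mu_\sigma)-\tfrac58\big)\ge\gamma.\tag{14}$$

**Step 5: one prompt does not reveal $\theta$.** Put $h=\lfloor d^{1-1/j}/20\rfloor$ and $n=\lfloor hN/(200jk)\rfloor$. With probability at least $0.99$, at most $h$ of $n$ draws are nonblank. Which draws are nonblank, and their positions $(l,x)$, are independent of $(G,\sigma,\theta)$. Condition on these positions, assuming that there are at most $h$. Enlarge them to sets $A_l\subseteq[d]$ of size $h$, and reveal $G$ and every restriction $\sigma_l|_{A_l}$.

For fixed $\theta$, compare this observation with the reference law in which all revealed signs are uniform and independent of $G$. Write $\tau=\sigma_j|_{A_j}$. The likelihood ratio is
$$\mathbb E_\sigma\prod_{x\in A_j}\big(1+\theta\,\tau(x)\operatorname{sign}\zeta_\sigma(x)\big),$$
where the expectation completes the first $j-1$ sign vectors uniformly. For two independent completions, $\zeta_\sigma(x)$ and $\zeta_{\sigma'}(x)$ have correlation
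$$\varrho=\prod_{l<j}\frac{h+U_l}{d},$$
where the $U_l$ are independent sums of $d-h$ random signs. Averaging over $\tau$ and $G$, the second moment of the likelihood ratio is
$$\mathbb E\big(1+\tfrac2\pi\arcsin\varrho\big)^h\le\mathbb Ee^{h|\varrho|}.$$

Since $j-1\ge2$ and $|U_l|\le d$,
$$h|\varrho|\le\frac{2^jh^j}{d^{j-1}}+\frac{2^jh}{d}\sum_{l<j}\frac{U_l^2}{d}.$$
The first term is at most $10^{-3}$. Also $h/d\to0$, and $\mathbb Ee^{tU_l^2/d}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. The second moment is thus at most $e^{0.001}+o(1)$. For large $k$, both values of $\theta$ give laws within total variation $0.02$ of the reference. Every test for $\theta$ from $G$ and the $n$ draws therefore errs with probability at least $0.99\cdot0.48>0.47$.

Suppose $n^*(\Phi,\gamma/2)\le n$ for every regular $G$. Comparing the estimate with $5/8$ gives a test for each such $G$. By (14) and Chebyshev's inequality, the Bayes error would be at most $1/4+o(1)$, a contradiction. Hence some regular $G$ has
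$$n^*(\Phi,\gamma/2)>n\ge cNk^{1-2/j}.$$

Finally, take $\epsilon_j=\gamma/16$ and $k=\lfloor c_\epsilon\min\{N,M^{1/(j-2)}\}\rfloor$, with $c_\epsilon$ small enough. For large $M,N$, (13) is at most $\epsilon$, and the last display gives (2). □

## D Complete Proofs: The Overlap Law

### D.1 Proof of Theorem 3(a)

We may assume $r>0$. Assign labels $Y=\mathbf 1_A(Z)$, and consider the trace laws
$$\mu^{(t)}=(1-t)\mu_0(\cdot\mid A^c)+t\mu_0(\cdot\mid A),\qquad0\le t\le1.$$
The optimized value is $0$ at $t=0$ and at least $1/2$ at $t=e^{-r}$. With $f$ from Lemma C.1 at $\epsilon=1/100$, the mean of $f$ under $\mu^{(t)}$ is a polynomial
$$p(t)=\sum_{i=0}^Nc_i\binom Nit^i(1-t)^{N-i},\qquad|c_i|\le5M.$$
It satisfies $|p|\le2$ on $[0,1]$ and $p(e^{-r})-p(0)\ge1/3$. It suffices to prove $|p'|\le CH_{M,N}$ on $[0,1]$.

Markov's polynomial inequality gives $|p'|\le4N^2$. For the other bound, write $t=\sin^2(\theta/2)$ with $\operatorname{Im}\theta=y$. Then $|t|+|1-t|=\cosh y$, so $|p(t)|\le5Me^{Ny^2/2}$. Apply the three-lines theorem between $y=0$ and $|y|=\sqrt{\log M/N}$. It gives $|p(t)|\le2e^3$ for $|y|\le(N\log M)^{-1/2}$.

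The image of this strip contains every point within distance $1/(4N\log M)$ of $[0,1]$. Cauchy's estimate gives $|p'|\le8e^3N\log M$. □

### D.2 Signed Rank Weights

Let $B_i$ be the $\operatorname{Beta}(i,N+1-i)$ density on $[0,1]$, for $1\le i\le N$.

**Lemma D.1** (Approximating a top fraction)**.** *For each $b\ge1$ there are real weights $a_i$ with*
$$\Big\|b\mathbf 1_{[0,1/b]}-\sum_ia_iB_i\Big\|_1\le C\sqrt{b/H_{M,N}},\qquad\sum_i|a_i|\le M^{1/4}.$$

*Proof.* Put $\ell=\lfloor\sqrt{H_{M,N}/96}\rfloor+1$ and $L=2\ell-2$, so that $24L^2\le H_{M,N}$. Write $u=\sin^2(\theta/2)$, where $\theta$ is the polar angle on the two-dimensional sphere. Then $du$ is normalized area, and $w=b\mathbf 1_{[0,1/b]}$ is the uniform density on a cap.

Convolve $w$ with the Jackson probability kernel proportional to $(\sin(\ell\theta/2)/\sin(\theta/2))^4$. The kernel has degree $L$ and mean displacement at most $C/\ell$. The result $Q$ is a probability density and a polynomial of degree at most $L$ in $u$. The part of the cap within distance $s$ of its boundary has area at most $s/\sqrt b$. By symmetry of the kernel,
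$$\|w-Q\|_1\le C\sqrt b/\ell.$$

Now consider the Bernstein–Durrmeyer operator $\mathcal Df=N^{-1}\sum_iB_i\int B_if$. The shifted Legendre polynomial of degree $s<N$ is an eigenfunction, with eigenvalue
$$\prod_{i=1}^s\frac{N-i}{N+i}=\prod_{n\ge N}\Big(1-\frac{s(s+1)}{n(n+1)}\Big)$$
(Derriennic, 1981; Berens & Xu, 1991). On polynomials of degree at most $L$, this says that
$$\mathcal D=\prod_{n\ge N}\Big(I+\frac{\Delta_{\mathbb S}}{n(n+1)}\Big),$$
where $\Delta_{\mathbb S}$ is the spherical Laplacian.

The Laplacian is the sum of the squares of three rotation generators. Each generator differentiates a trigonometric polynomial of degree at most $L$ along circles. Bernstein's inequality in $L^1$ (Zygmund, 1959) therefore bounds the $L^1$ operator norm of $\Delta_{\mathbb S}$ by $3L^2$ on this space. Since $3L^2\le N^2/8$, inverting each factor by its Neumann series gives
$$\|\mathcal D^{-1}Q\|_1\le\exp\sum_{n\ge N}\frac{6L^2}{n(n+1)}=e^{6L^2/N}\le M^{1/4}.$$
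Take $a_i=N^{-1}\int B_i\,\mathcal D^{-1}Q$. Then $\sum_ia_iB_i=Q$. Since $\sum_iB_i=N$, we have $\sum_i|a_i|\le M^{1/4}$. □

### D.3 Proof of Theorem 3(b)

We use random priorities in the manner of Duffield et al. (2007). Give each trace an independent uniform variable $V\in(0,1)$ and the priority
$$T=\sup\{\lambda:\psi(Z,\lambda)\ge bV\}\in[-\infty,\infty].$$
Sort each group by decreasing priority, breaking ties with independent uniforms. This requires no knowledge of $\mu$ or $\lambda_\mu$.

Fix $\mu$. Let $U$ be an episode's population rank in this order, scaled to be uniform on $[0,1]$. Continuity and monotonicity of $\psi$ give
$$\{T\ge\lambda_\mu\}=\{W_\mu\ge bV\}.$$
This event has probability $\mathbb E_\mu\min\{W_\mu,b\}/b\le1/b$, so it lies in $\{U\le1/b\}$ almost surely. The episode law conditional on $U\le1/b$ thus dominates the measure $\min\{W_\mu,b\}\mu$. So does $q_\mu$. Therefore
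$$\big|\mathbb E[Y\mid U\le1/b]-\Phi(\mu)\big|\le1-\mathbb E_\mu\min\{W_\mu,b\}\le q_\mu(W_\mu>b).$$

Put $m_\mu(u)=\mathbb E[Y\mid U=u]\in[0,1]$. The label in sorted position $i$ satisfies $\mathbb EY_{(i)}=\int B_im_\mu$. With the weights from Lemma D.1, the statistic $\sum_ia_iY_{(i)}$ has bias at most
$$q_\mu(W_\mu>b)+C\sqrt{b/H_{M,N}}.$$
Its absolute value is at most $M^{1/4}$. Its average over $M$ independent groups therefore has standard deviation at most $M^{-1/4}$. This proves the first claim.

For best-of-$k$, sort by the proxy itself. The value is $\int_0^1k(1-u)^{k-1}m_\mu(u)\,du$. The case $k=1$ is $b=1$. For $k\ge2$, the density $k(1-u)^{k-1}$ is the mixture of $b\mathbf 1_{[0,1/b]}$ with $1/b\sim\operatorname{Beta}(2,k-1)$, for which $\mathbb Eb=k$. Average the weights of Lemma D.1 over $b$, and use $\mathbb E\sqrt b\le\sqrt k$. □
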